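\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\LP}{L^2_{\mathcal P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear-quadratic control under non-Markovian switching:\\
a short proof by rescaling the control matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Confortola, Fuhrman, Guatteri and
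Tessitore on finite-dimensional linear-quadratic control over a finite horizon.
The coefficients are bounded and depend on a Brownian motion and on an
independent marked point process with continuous compensator. The weights on
the state are non-negative, the weight on the control is the identity, and the
control acts on the drift only. The theorem says that the Riccati backward
stochastic differential equation has a unique bounded solution, which gives the
value function and the optimal feedback. We observe that a radial truncation of
the quadratic term amounts to a change of the control matrix. The bound obtained
by completing the square does not depend on that matrix, so a truncation at a
suitable level is never active.
\end{abstract}

\section{Introduction}

Consider first the classical problem of steering the linear system
\[
dX_s=(A_sX_s+B_su_s)\,ds+\sum_{j=1}^dC^j_sX_s\,dW^j_s,\qquad X_0=x\in\R^n,
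\]
so as to minimize the expectation of
$\int_0^T(\ip{S_sX_s}{X_s}+|u_s|^2)\,ds+\ip{GX_T}{X_T}$, where the data are
bounded and $S,G\ge0$. If the data are deterministic, the answer is given by an
ordinary Riccati equation. If they depend on a regime which follows a finite
Markov chain, it is given by a system of such equations. If the regime has
memory, it is natural to describe it by a marked point process and to let the
data depend on the whole past of that process and of $W$. The Riccati equation
then becomes a matrix-valued backward stochastic differential equation (BSDE)
for a triple $(P,Q,U)$, whose generator contains the quadratic term $-PBB'P$.

Confortola, Fuhrman, Guatteri and Tessitore \cite[Theorems 4.5 and 4.6]{CFGT}
solved this problem when the point process is independent of $W$ and has a
continuous compensator. They proved that the Riccati BSDE has a unique bounded
solution, that $P\ge0$, that the optimal cost from $(t,x)$ is $\ip{P_tx}{x}$,
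and that the only optimal control is the feedback $u_s=-B_s'P_{s-}X_s$. Our aim
is to prove these statements, under the same assumptions, by a shorter argument;
see Theorems \ref{th:riccati} and \ref{th:synthesis}.

The idea is as follows. Let $\pi(p)=\theta(p)p$, with $\theta(p)\in(0,1]$, be the
projection of a matrix $p$ onto a large ball. Replacing $PBB'P$ by
$\pi(P)BB'\pi(P)$ makes the BSDE globally Lipschitz, hence solvable on $[0,T]$.
Since $\theta$ is a scalar,
\[
\pi(P)BB'\pi(P)=P\widehat B\widehat B'P,\qquad \widehat B=\theta(P)B.
\]
Thus the solution of the truncated equation solves an \emph{exact} Riccati
equation, for the system with control matrix $\widehat B$, and it represents the
optimal cost of that system. Whatever the control matrix, the optimal cost lies
between $0$ and the cost of the control $u=0$, and the latter does not involve
the control matrix. So $P$ stays in the ball and $\widehat B=B$.

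Let us compare this with earlier proofs. The one in \cite{CFGT} starts from the
linear Lyapunov BSDE, whose solvability by a contraction argument is quoted. It
derives a representation formula for that equation by a smooth cut-off in the
state variable and an approximation of the controls. A second contraction, on an
invariant ball, solves the Riccati equation for a short time. Existence and
uniqueness are then propagated from interval to interval with an a priori bound.
Here a single contraction is used, the one already needed for the linear
equation, and we prove it in full. The only other computation is the completion
of the square, which is needed anyway to identify the optimal control. The
Lyapunov theory, the approximations, the local solutions and the continuation
all disappear.

The study of random coefficients goes back to Bismut \cite{Bi}. In the Brownian
case Peng \cite{Pe} used quasi-linearization: one solves a sequence of Lyapunov
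BSDEs, proves that it is monotone, and passes to the limit in both components of
the solution. A concise version is in Qian and Zhou \cite[Lemma 4.2]{QZ}, and a
monotone scheme for switching systems is in Chen and Luo \cite{CL}. Our proof
needs neither the monotonicity nor the limit. The harder problem in which the
control enters the noise has been treated by inverting the optimal state flow
\cite{Ta03,SXY} and by dynamic programming with the Doob--Meyer decomposition
\cite{Ta15}; for Poisson jumps see \cite{ZDM} and the recent paper \cite{DWXZ}.
We do not treat that problem, in which the generator is also nonlinear in $Q$.

The individual tools below are known. The contraction for Lipschitz BSDEs comes
from Pardoux and Peng \cite{PP}, in the weighted form of \cite{EPQ}. Bounding $P$
by testing the zero control and the feedback control is classical, and is done in
\cite[Proposition 4.4]{CFGT}. Truncation, combined with comparison theorems, is a
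familiar device when the state is scalar \cite{HZ,HSX}. A related freezing of the
unknown appears in \cite{QZ}, where the quadratic term of an already constructed
solution is absorbed into the drift matrix to prove strict positivity. What we
add, and have not found elsewhere, is the reading of the truncation as a change
of the control matrix. To use it we prove the fundamental relation assuming a
bound on $B'P$ only, and not on $P$.

\section{Framework and preliminaries}

Fix $T\in(0,\infty)$. On a complete probability space $(\Omega,\F,\P)$ let $W$ be
a $d$-dimensional Brownian motion and let $(T_i,\xi_i)_{i\ge1}$ be a marked point
process, independent of $W$, with marks in a Borel space $K$. Put
$\mu=\sum_{T_i<\infty}\delta_{(T_i,\xi_i)}$. We denote by $(\F_t)$ the usual
augmentation of the filtration generated by $W$ and $\mu$, by $\nu$ the
compensator of $\mu$, and we set $\tilde\mu=\mu-\nu$. As in \cite{CFGT}, the
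following is assumed throughout.

\medskip
\noindent\textbf{Assumption (A).} Almost surely, $t\mapsto\nu((0,t]\times K)$ is
finite and continuous.
\medskip

We write $\Sn$ for the symmetric $n\times n$ matrices and $\Sn^+$ for the
non-negative definite ones; a prime denotes transposition. Vectors, matrices and
tuples of matrices carry the Euclidean scalar product of their entries, so that
$|pq|\le|p|\,|q|$. We write $\E^{\F_t}$ for conditional expectation, and
``a.e.'' refers to $\P(d\omega)\,ds$. A predictable process is called bounded if
it is bounded a.e. For a Euclidean space $E$ we use the following spaces.
\begin{itemize}
\item $\LP(t,T;E)$: predictable $E$-valued processes $Y$ with
$\E\int_t^T|Y_s|^2ds<\infty$.
\item $\mathcal D^2$: adapted c\`adl\`ag $\Sn$-valued processes $P$ with
$\E\sup_{s\le T}|P_s|^2<\infty$.
\item $L^2(\nu)$: predictable $\Sn$-valued fields $U$ with
$\E\int_0^T\!\int_K|U_s(y)|^2\,\nu(ds,dy)<\infty$.
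\end{itemize}
In each space, elements whose difference has norm zero are identified. For
$P\in\mathcal D^2$ the process $P_{s-}$ (with $P_{0-}=P_0$) is predictable and
equals $P_s$ a.e., so the two can be exchanged in $ds$-integrals.

Besides It\^o's formula and Doob's inequality, we use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Martingale representation} (\cite[Example 2.1(2)]{Be}; this is
also part of the framework of \cite{CFGT}). The square integrable $\Sn$-valued
martingales on $[0,T]$ which start at $0$ are exactly the processes
\[
M^{Q,U}_t=\sum_{j=1}^d\int_0^tQ^j_s\,dW^j_s
+\int_0^t\!\!\int_KU_s(y)\,\tilde\mu(ds,dy),
\qquad Q\in\LP(0,T;\Sn^d),\ U\in L^2(\nu).
\]
The last integral has zero covariation with $W$. Under (A), $\E|M_T^{Q,U}|^2$ is
the sum of the squared norms of $Q$ and $U$, so the martingale determines $(Q,U)$.

\item[(F2)] \emph{Linear stochastic equations} (\cite[Section 2.5]{Kr}). If
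$\alpha,C^1,\dots,C^d$ are bounded predictable $n\times n$ matrices, $x\in\R^n$
and $b\in\LP(t,T;\R^n)$, the equation
$dX_s=(\alpha_sX_s+b_s)\,ds+\sum_jC^j_sX_s\,dW^j_s$, $X_t=x$, has a unique
continuous adapted solution on $[t,T]$, and $\E\sup_s|X_s|^2<\infty$. If $b=0$,
then $\E\sup_s|X_s|^4<\infty$.

\item[(F3)] A local martingale $N$ with $\E\sup_s|N_s|<\infty$ is a martingale,
by dominated convergence.
\end{enumerate}

\section{Assumptions and formulation of the problem}

\begin{hypothesis}\label{hyp}
The processes $A$, $C^1,\dots,C^d$ (with values in $\R^{n\times n}$), $B$ (in
$\R^{n\times k}$) and $S$ (in $\Sn^+$) are predictable and bounded. The random
matrix $G\in\Sn^+$ is $\F_T$-measurable and bounded. We fix positive constants
$M_A,M_C,M_S,M_G$ which bound $|A|,|C^j|,|S|,|G|$ respectively.
\end{hypothesis}

Let $t\in[0,T]$ and $x\in\R^n$. An \emph{admissible control} is a process
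$u\in\LP(t,T;\R^k)$. By (F2) it determines a state $X=X^{t,x,u}$ through
\begin{equation}\label{eq:state}
dX_s=(A_sX_s+B_su_s)\,ds+\sum_{j=1}^dC^j_sX_s\,dW^j_s,\qquad X_t=x,
\end{equation}
and its cost is
\[
J(t,x,u)=\E^{\F_t}\Big[\int_t^T\big(\ip{S_sX_s}{X_s}+|u_s|^2\big)\,ds
+\ip{GX_T}{X_T}\Big]\ \ge\ 0 .
\]
The \emph{value function} is the essential infimum of $J(t,x,u)$ over admissible
controls. A control which attains it almost surely is \emph{optimal}.

For $u=0$ the drift of $|X|^2$ is $2\ip{AX}{X}+\sum_j|C^jX|^2\le\gamma|X|^2$,
where $\gamma=2M_A+dM_C^2$. Hence $e^{-\gamma s}|X_s|^2$ is a supermartingale and
$\E^{\F_t}|X_s|^2\le e^{\gamma T}|x|^2$. It follows that
\begin{equation}\label{eq:kappa}
J(t,x,0)\le\kappa|x|^2,\qquad \kappa=(M_G+TM_S)\,e^{\gamma T}.
\end{equation}
Note that \emph{$\kappa$ does not depend on $B$}.

\section{Solution of the control problem}

\subsection{Backward equations with a Lipschitz generator}

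All the backward equations we need have the form
\begin{equation}\label{eq:bsde}
P_t=G+\int_t^Tf_s(P_s,Q_s)\,ds-\sum_{j=1}^d\int_t^TQ^j_s\,dW^j_s
-\int_t^T\!\!\int_KU_s(y)\,\tilde\mu(ds,dy),
\end{equation}
where the generator $f_s(p,q)\in\Sn$ is predictable for each
$(p,q)\in\Sn\times\Sn^d$ and continuous in $(p,q)$.

\begin{definition}
A \emph{solution} of \eqref{eq:bsde} is a triple
$(P,Q,U)\in\mathcal D^2\times\LP(0,T;\Sn^d)\times L^2(\nu)$ for which, almost
surely, \eqref{eq:bsde} holds for all $t\in[0,T]$. It is a \emph{bounded
solution} if in addition $\sup_t|P_t|\in L^\infty(\Omega)$.
\end{definition}

The next lemma is standard \cite{PP,EPQ}; we include its proof.

\begin{lemma}\label{lem:lip}
Let $G\in\Sn$ be $\F_T$-measurable and square integrable. Suppose that
$f(0,0)\in\LP(0,T;\Sn)$ and that, a.e., $f$ is Lipschitz in $(p,q)$ with a fixed
constant $L>0$. Then \eqref{eq:bsde} has a unique solution.
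\end{lemma}

\begin{proof}
If the generator is a given process $g\in\LP(0,T;\Sn)$, equation \eqref{eq:bsde}
is equivalent to
\[
P_t+\int_0^tg_s\,ds=\E^{\F_t}\Big[G+\int_0^Tg_s\,ds\Big]=P_0+M^{Q,U}_t .
\]
By (F1) and Doob's inequality this has a unique solution $(P^g,Q^g,U^g)$. So it
suffices to show that the map $\Gamma(g)_s=f_s(P^g_{s-},Q^g_s)$ has a unique
fixed point in $\LP(0,T;\Sn)$. We use the equivalent norm
$\|g\|^2=\E\int_0^Te^{\beta s}|g_s|^2ds$, with $\beta=1+2L^2$.

Given $g$ and $h$, put $p=P^g-P^h$, $q=Q^g-Q^h$ and $m=M^{q,\,U^g-U^h}$. Let $[m]$
be the sum of the quadratic variations of the entries of $m$. By It\^o's formula,
\[
e^{\beta t}|p_t|^2-|p_0|^2
-\int_0^te^{\beta s}\big(\beta|p_s|^2-2\ip{p_s}{g_s-h_s}\big)\,ds
-\int_0^te^{\beta s}\,d[m]_s
\]
is a local martingale. Each term has an integrable supremum, so by (F3) its
expectation at $t=T$ is zero. Since $p_T=0$ and $d[m]_s\ge|q_s|^2ds$, we get
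\[
\beta\|p\|^2+\|q\|^2\le2\|p\|\,\|g-h\|\le2L^2\|p\|^2+\frac1{2L^2}\|g-h\|^2 .
\]
Therefore
$\|\Gamma(g)-\Gamma(h)\|^2\le L^2(\|p\|^2+\|q\|^2)\le\frac12\|g-h\|^2$, and
$\Gamma$ is a contraction.
\end{proof}

\subsection{The Riccati equation: existence and uniqueness}

For $p\in\Sn$ and $q\in\Sn^d$ set
\[
\Lambda_s(p,q)=A_s'p+pA_s
+\sum_{j=1}^d\big[(C^j_s)'pC^j_s+(C^j_s)'q^j+q^jC^j_s\big].
\]
The \emph{Riccati equation with control matrix $B$} is equation \eqref{eq:bsde}
with generator
\begin{equation}\label{eq:riccati}
f_s(p,q)=\Lambda_s(p,q)+S_s-pB_sB_s'p .
\end{equation}
Its bounded solutions are the solutions in the sense of
\cite[Definition 4.2]{CFGT}. In the next statement the boundedness of $P$ is a
conclusion, and this is what will let us apply it to the truncated equation.

\begin{proposition}\label{prop:fund}
Assume Hypothesis \ref{hyp}. Let $(P,Q,U)$ be a solution of the Riccati equation
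such that $B'P$ is bounded a.e. Then:
\begin{enumerate}
\item almost surely, $0\le P_t\le\kappa\,\Id$ for all $t\in[0,T]$;
\item for all $t$, $x$ and all admissible $u$, with $X=X^{t,x,u}$, we have the
fundamental relation
\begin{equation}\label{eq:fund}
J(t,x,u)=\ip{P_tx}{x}+\E^{\F_t}\int_t^T|u_s+B_s'P_sX_s|^2\,ds
\qquad\P\text{-a.s.}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u$ be admissible and apply It\^o's product rule to $\ip{P_sX_s}{X_s}$. The
state $X$ is continuous and has zero covariation with the $\tilde\mu$-integral.
So, omitting the time variable, the drift is
\[
-\ip{(\Lambda(P,Q)+S-PBB'P)X}{X}+2\ip{PX}{AX+Bu}
+\sum_j\big[\ip{PC^jX}{C^jX}+2\ip{Q^jX}{C^jX}\big].
\]
The terms containing $A$ or $C^j$ cancel against $\Lambda$. What remains is
\[
-\ip{SX}{X}+|B'PX|^2+2\ip{B'PX}{u}=-\ip{SX}{X}-|u|^2+|u+B'PX|^2 .
\]
Hence
\[
N_s=\ip{P_sX_s}{X_s}
+\int_t^s\big(\ip{S_rX_r}{X_r}+|u_r|^2-|u_r+B_r'P_rX_r|^2\big)\,dr,
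\qquad s\in[t,T],
\]
is a local martingale. The integral term has an integrable supremum, because $S$
and $B'P$ are bounded. By (F3), the identity $N_t=\E^{\F_t}N_T$, which is
\eqref{eq:fund}, holds as soon as
\begin{equation}\label{eq:dom}
\E\sup_{t\le s\le T}|P_s|\,|X_s|^2<\infty .
\end{equation}

Consider the closed loop equation
\begin{equation}\label{eq:loop}
d\bar X_s=(A_s-B_sB_s'P_{s-})\bar X_s\,ds+\sum_{j=1}^dC^j_s\bar X_s\,dW^j_s,
\qquad\bar X_t=x .
\end{equation}
Its coefficients are bounded, so by (F2) it has a unique solution. The control
$\bar u_s=-B_s'P_{s-}\bar X_s$ is admissible and its state is $\bar X$. Both
$\bar X$ and $X^{t,x,0}$ solve homogeneous equations, so their suprema have
finite fourth moments. Since $P\in\mathcal D^2$, the Cauchy--Schwarz inequality
gives \eqref{eq:dom}, and hence \eqref{eq:fund}, for $u=\bar u$ and for $u=0$.
Together with \eqref{eq:kappa} this yields
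\[
0\le J(t,x,\bar u)=\ip{P_tx}{x}\le J(t,x,0)\le\kappa|x|^2\qquad\P\text{-a.s.}
\]
Taking $x\in\mathbb Q^n$ and $t$ rational or equal to $T$, and using the right
continuity of $P$, we obtain the first assertion. Now that $P$ is bounded,
\eqref{eq:dom} holds for every admissible $u$ by (F2). This proves the second.
\end{proof}

\begin{theorem}\label{th:riccati}
Under Assumption (A) and Hypothesis \ref{hyp}, the Riccati equation
\eqref{eq:bsde}--\eqref{eq:riccati} has a unique bounded solution $(P,Q,U)$.
Almost surely, $0\le P_t\le\kappa\,\Id$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Let $R=\kappa\sqrt n$, so that $0\le p\le\kappa\,\Id$ implies $|p|\le R$. For
$p\in\Sn$ put
\[
\theta(p)=\frac{R}{\max(R,|p|)},\qquad \pi(p)=\theta(p)\,p .
\]
The map $\pi$ is the Euclidean projection onto the ball $\{|p|\le R\}$, so it is
bounded and $1$-Lipschitz. The truncated generator
\begin{equation}\label{eq:trunc}
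\Lambda_s(p,q)+S_s-\pi(p)B_sB_s'\pi(p)
\end{equation}
is therefore uniformly Lipschitz. Let $(P,Q,U)$ be the unique solution of
\eqref{eq:bsde} with this generator, given by Lemma \ref{lem:lip}.

\emph{Existence.} The process $\widehat B_s=\theta(P_{s-})B_s$ is predictable and
bounded, so Hypothesis \ref{hyp} holds with $\widehat B$ in place of $B$, with
the same $\kappa$. Moreover, a.e.,
\[
\widehat B'P=B'\pi(P),\qquad P\widehat B\widehat B'P=\pi(P)BB'\pi(P).
\]
Thus $\widehat B'P$ is bounded and $(P,Q,U)$ solves the Riccati equation with
control matrix $\widehat B$. Proposition \ref{prop:fund}, applied with
$\widehat B$, gives $0\le P\le\kappa\,\Id$. Hence $|P|\le R$ and $\widehat B=B$.

\emph{Uniqueness.} By Proposition \ref{prop:fund}, the first component of any
bounded solution of the Riccati equation stays in the ball $\{|p|\le R\}$, where
the generators \eqref{eq:riccati} and \eqref{eq:trunc} agree. So that solution
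also solves the truncated equation, and it equals $(P,Q,U)$.
\end{proof}

\subsection{The optimal feedback}

\begin{theorem}\label{th:synthesis}
Under Assumption (A) and Hypothesis \ref{hyp}, let $P$ be given by Theorem
\ref{th:riccati}, and let $t\in[0,T]$ and $x\in\R^n$. Then:
\begin{enumerate}
\item there is exactly one optimal control $\bar u\in\LP(t,T;\R^k)$;
\item its state $\bar X$ is the unique solution of the closed loop equation
\eqref{eq:loop};
\item $\bar u_s=-B_s'P_{s-}\bar X_s$ a.e.;
\item the value function is $J(t,x,\bar u)=\ip{P_tx}{x}$, $\P$-a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\bar X$ and $\bar u$ as in the proof of Proposition \ref{prop:fund}. By
\eqref{eq:fund}, $J(t,x,u)\ge\ip{P_tx}{x}=J(t,x,\bar u)$ for every admissible $u$.
If equality holds almost surely, then $u_s=-B_s'P_{s-}X^{t,x,u}_s$ a.e. In that
case $X^{t,x,u}$ solves \eqref{eq:loop}, so $X^{t,x,u}=\bar X$ and $u=\bar u$.
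\end{proof}

\begin{remark}
The point process and Assumption (A) enter only through (F1), where they serve to
write the part of a martingale orthogonal to $W$ as a $\tilde\mu$-integral. Let
$(\F_t)$ be any filtration which satisfies the usual conditions and for which $W$
is a Brownian motion. Orthogonal projection writes every square integrable
martingale starting at $0$ uniquely as $\sum_j\int Q^j\,dW^j+M^\perp$ with
$[M^\perp,W]=0$; this is the Kunita--Watanabe decomposition
\cite[Section IV.3]{Pr}. With $M^\perp$ in place of the $\tilde\mu$-integral, the
proofs above apply unchanged.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Be} D. Becherer, Bounded solutions to backward SDE's with jumps for
utility optimization and indifference hedging, \emph{Ann. Appl. Probab.} 16
(2006), 2027--2054.

\bibitem{Bi} J.-M. Bismut, Linear quadratic optimal stochastic control with
random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

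\bibitem{CL} Y. Chen and P. Luo, Stochastic linear-quadratic optimal control
problems with multi-dimensional state and non-Markovian regime switching,
arXiv:2303.17256.

\bibitem{CFGT} F. Confortola, M. Fuhrman, G. Guatteri and G. Tessitore,
Linear-quadratic optimal control under non-Markovian switching, \emph{Stoch.
Anal. Appl.} 36 (2018), 166--180. Statement numbers refer to arXiv:1609.04977.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati
equations with jumps for indefinite linear-quadratic control: a stochastic
value-flow approach, arXiv:2605.13204.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic
differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with
regime switching and application to portfolio selection, \emph{Ann. Appl.
Probab.} 32 (2022), 426--460.

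\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, \emph{SIAM J. Control
Optim.} 44 (2005), 444--466.

\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Pe} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, \emph{SIAM
J. Control Optim.} 30 (1992), 284--304.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential
Equations}, 2nd ed., Springer, 2004.

\bibitem{QZ} Z. Qian and X. Y. Zhou, A note on indefinite stochastic Riccati
equations, arXiv:1203.3857.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic
linear-quadratic optimal control problems with random coefficients: closed-loop
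representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31
(2021), 460--499.

\bibitem{Ta03} S. Tang, General linear quadratic optimal stochastic control
problems with random coefficients: linear stochastic Hamilton systems and
backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003),
53--75.

\bibitem{Ta15} S. Tang, Dynamic programming for general linear quadratic optimal
stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 53
(2015), 1082--1106.

\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng, Backward stochastic Riccati equation
with jumps associated with stochastic linear quadratic optimal control with jumps
and random coefficients, arXiv:1808.08336.

\end{thebibliography}
\end{document}
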